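\documentclass[onecolumn,amsmath,amssymb,prl,aps]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathcal A}
\newcommand{\Net}{\mathcal N}

\begin{document}

\title{The Cost of Replacing Disentanglers by Overlapping Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Overlapping convolutions and the disentanglers of the Multiscale Entanglement Renormalization Ansatz (MERA) are two ways of enriching a tree tensor network. We ask how many channels the first needs in order to reproduce the second. We consider binary MERA on an open chain of $N$ sites, and convolutional arithmetic circuits with pooling and a fixed kernel size. For every bond dimension $\chi\ge2$, exact representation of almost every MERA, including almost every scale-invariant one, requires $\Omega(N)$ channels, and the optimal number is $N^{\Theta(\log\chi)}$. Recurrent arithmetic circuits of fixed depth require $\Omega(N/\log N)$ channels for the same task. We then construct a scale-invariant MERA with $\chi=16$ that is also hard to approximate. The best fidelity of a pooled circuit with $r$ channels decays exponentially in $N/r$, with upper and lower bounds that match up to a factor $O(\log N)$ in the exponent. The decay persists for arbitrary activation functions at fixed precision. States with logarithmic entanglement and a constant number of parameters can therefore force these networks to have extensive width.
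\end{abstract}
\maketitle

\emph{Introduction.--}
Tensor Networks (TNs) and deep neural networks both compress many-body wave functions by composing simple local operations. They are usually compared through the entanglement that they can carry. For matrix product states this is decisive, since small Schmidt ranks guarantee a small representation. For a neural network, a large entanglement capacity only says that some of its states are highly entangled.

Levine, Sharir, Cohen and Shashua~\cite{LSCS} showed that convolutional networks with overlapping kernels support volume-law entanglement, and that deep recurrent networks support the logarithmic scaling characteristic of MERA~\cite{Vidal}. They also observed that physics and machine learning improve upon a tree in competing ways, the former with disentanglers and the latter with overlaps. This suggests a strengthening of their theorems. Since small networks reach the entanglement scaling of MERA, they might represent MERA states themselves. Overlaps would then subsume disentanglers, and would supply cheap amplitudes as well.

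Later work does not decide this. Sharir, Shashua and Carleo~\cite{SSC} simulate TN contractions by neural networks of comparable cost, and leave the relation to MERA for further study. Upper bounds on entanglement and Schmidt rank~\cite{Paul,WPF} say little about targets whose entanglement is logarithmic, once the network has high degree. Correlations that survive measurement obstruct short-ranged networks~\cite{YSBP}, and information-theoretic bounds constrain the memory of autoregressive ones~\cite{Lu,QW}. Closest to our question, Qian and Wang~\cite{QW} give a state with logarithmic entanglement across a cut that requires linear autoregressive memory there. That example concerns neither convolutional networks nor typical members of a TN family.

In this letter, we show that the strengthening is false in one dimension and measure by how much. Almost every MERA, already on qubits, requires an extensive number of channels for exact representation by a pooled convolutional arithmetic circuit (Theorem~\ref{th:generic}), and a nearly extensive number by a recurrent one of fixed depth (Theorem~\ref{th:rac}). For one explicit MERA we determine the tradeoff between width and fidelity, up to a logarithmic factor in the exponent (Theorem~\ref{th:fidelity}).

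\emph{MERA in convolutional networks.--}
Throughout, $N=2^m$ and logarithms are binary. A MERA of bond dimension $\chi$ starts from a unit vector $\tau\in(\C^\chi)^{\otimes4}$ and doubles the number of sites until it reaches $N$. A layer acting on $n$ sites first applies an isometry $w:\C^\chi\to\C^\chi\otimes\C^\chi$ to each site $t$, producing sites $2t-1$ and $2t$. It then applies a unitary disentangler $u$ to each pair $(2t,2t+1)$ with $1\le t<n$. The MERA is \emph{scale invariant} if a single $w$ and a single $u$ are used everywhere. ``Almost every'' refers to the Haar measure on the tensors. Our statements hold whether these are independent, shared within layers, or shared throughout.

We use the Convolutional Arithmetic Circuits (CACs) of Refs.~\cite{CSS,SS,LSCS}. A configuration $s$ enters as $N$ standard-basis vectors of $\C^\chi$. A layer with kernel size $K$ and stride $S$ computes
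\begin{equation}
h'_i=\big(W^{(1)}h_{S(i-1)+1}\big)\odot\cdots\odot\big(W^{(K)}h_{S(i-1)+K}\big),
\end{equation}
where $\odot$ is the element-wise product. Positions beyond the chain hold a trainable constant vector. Weights are complex and may depend on $i$. The \emph{width} $r$ is the largest number of channels in a hidden layer. Ref.~\cite{LSCS} treats two arrangements:
\begin{itemize}
\item A \emph{pooled} network has $m$ stages. Each is a stride-$1$ layer of kernel size $K$, followed by a layer with kernel size and stride $2$.
\item An \emph{unpooled} network has $L$ stride-$1$ layers of kernel size $K$, followed by one layer with kernel size and stride $N$.
\end{itemize}
In both, a linear readout gives the unnormalized amplitude $\phi(s)$. Its fidelity with a unit vector $\psi$ is $|\langle\phi|\psi\rangle|^2/\|\phi\|^2$. An architecture \emph{represents} $\psi$ if the supremum of this fidelity over the weights is $1$. This includes exact representation and limits of diverging weights. We fix $K\ge2$. The letter $c$ denotes positive constants, and all constants may depend on $K$ only.

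\begin{theorem}\label{th:generic} (Proof in Supplemental Material)\\
For every $\chi\ge2$ and every sufficiently large $N$, almost every MERA has the following properties.

(i) The least width $r$ of a pooled CAC that represents it obeys
\[
r\ge cN\qquad\text{and}\qquad N^{c\log\chi}\le r\le N^{8\log\chi}+1 .
\]

(ii) Every unpooled CAC that represents it has $LK>N/4$ or $r+1\ge(N/16)^{\lfloor\log\chi\rfloor}$.
\end{theorem}

Without disentanglers, the state is a tree TN and a width independent of $N$ suffices. The upper bound in (i) is attained by a plain tree, so overlaps of fixed size improve the exponent by at most a constant factor. In terms of parameters, we obtain:

\begin{corollary}\label{cor}
Almost every scale-invariant qubit MERA, which is specified by $O(1)$ numbers, requires $\Omega(N^2)$ parameters to be represented by a pooled CAC of uniform width with dense weight matrices, and $\Omega(N)$ parameters by an unpooled one.
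\end{corollary}

The second count is of the order at which Ref.~\cite{LSCS} already obtains a volume law in one dimension. The linear bound in (i) also goes beyond rank counting. Suppose that $H\ge1$ further layers, each multiplying pairs of linear forms, are inserted before the readout. For $H$ of order $\log N$, counting monomials no longer excludes constant width, whereas Eq.~\eqref{eq:two} below still gives $r=\Omega(N/H)$.

To prove Theorem~\ref{th:generic} we first drop the unitarity of the tensors, which polynomial equations cannot detect. A single pair of non-unitary qubit tensors can then act as a binary counter that measures the distance between two flipped spins. In a nearly degenerate local basis, this counter lets the right half of the chain read any one of $N/16$ bits stored in the left quarter. A convolutional network must compress those bits before it learns which one is requested.

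Theorem~\ref{th:generic} gives no estimate of the approximation error. Our second result does so, for a specific state.

\begin{theorem}\label{th:fidelity} (Proof in Supplemental Material)\\
There is an explicit scale-invariant MERA $\Psi$ with $\chi=16$, whose tensors do not depend on $N$, with the following properties.

(i) Let $F(r)$ be the supremum of the fidelity with $\Psi$ over pooled CACs of width at most $r$. For $r\ge13$,
\[
2^{-48N/r}\le F(r)\le 2^{-\lfloor cN/(r\log N)\rfloor},
\]
and $F(r)=1$ for $r>12N$. The networks attaining the lower bound share their weights across positions.

(ii) Every unpooled CAC has fidelity at most $2^{-\lfloor cN/(LK+r\log N)\rfloor}$ with $\Psi$.

(iii) Consider a network wired as a pooled CAC of width $r$, with arbitrary functions at its nodes and readout, in which each hidden channel takes at most $2^b$ values, $b\ge1$. Its fidelity with $\Psi$ is at most $2^{-\lfloor cN/(rb)\rfloor}$.
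\end{theorem}

Thus a pooled CAC of width $N^{1-\delta}$, for any fixed $\delta>0$, is almost orthogonal to $\Psi$, although every interval of $\Psi$ has entropy at most $2\log N+4$. Part (iii) covers conventional convolutional networks of this wiring in floating-point arithmetic, including those that output log-amplitudes.

The state $\Psi$ is a hierarchy of Bell pairs, expressed in an on-site basis that teleports gates. Read along the chain, its amplitude is a circuit on $\log N+2$ qubits. In this circuit a block of $n$ spins writes a table of $n/8$ phases, and distant spins select the entry that is used. Once $n$ exceeds the capacity of the network, each block costs a factor of two in fidelity, and we show that these losses multiply.

\emph{MERA in recurrent networks.--}
A Recurrent Arithmetic Circuit (RAC)~\cite{LSZS,LSCS} of depth $L$ and width $R$ updates vectors $h^l_t\in\C^R$ by
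\begin{equation}
h^l_t=\big(W^{\mathrm H,l}h^l_{t-1}\big)\odot\big(W^{\mathrm I,l}h^{l-1}_t\big),\qquad l=1,\dots,L,
\end{equation}
where $h^0_t$ is the input at site $t$. The output is linear in $h^L_N$. We allow trainable initial states and complex weights that depend on $t$. The logarithmic scaling of Ref.~\cite{LSCS} is obtained with $L=2$ and constant $R$. Representing a typical MERA costs much more.

\begin{theorem}\label{th:rac} (Proof in Supplemental Material)\\
For every $\chi\ge2$, every sufficiently large $N$ and almost every MERA, every RAC that represents it obeys
\[
RL^2\ge cN/\log N .
\]
\end{theorem}

\emph{Discussion.--}
Deep convolutional networks realize volume-law states that lie outside MERA of bounded bond dimension~\cite{LSCS,SSC}. Our results give a separation in the opposite direction, so the two enhancements of the tree are different resources. The entanglement theorems of Ref.~\cite{LSCS} cannot be upgraded to a simulation of MERA by pooled convolutional circuits, or by recurrent circuits of fixed depth, whose width is $N^{1-\delta}$.

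The bounds concern amplitudes in a given local basis and the wirings defined above. They do not cover dilated convolutions, attention or top-down connections. They also leave room for particular MERA states, such as those optimized for a given Hamiltonian, to be easy. We do not know whether a Haar-random MERA requires polynomial width at constant fidelity, or whether the logarithm in Theorem~\ref{th:fidelity}(i) can be removed.

\appendix
\begin{center}\textbf{Supplemental Material}\end{center}

\section{A. Bottlenecks in Deep Networks}

Let $f(x,z)$ be a scalar or vector-valued function of two groups of discrete variables. We say that $f$ has a \emph{$(\rho,\Delta)$-bottleneck at $x$} if $f(x,z)=G_z(\mu(x))$, where $\mu(x)\in\C^\rho$ is arbitrary and each $G_z$ is a polynomial of degree at most $\Delta$. This is a one-sided form of the encoder--decoder representation of Ref.~\cite{WPF}. To \emph{freeze} a variable is to fix its value.

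\begin{claim}\label{cl:bottle}
Let $I$ be an interval of $n$ sites. The network output has a $(\rho,\Delta)$-bottleneck at the spins of $I$ in each of the following cases.

(a) The network is pooled, $0\le l\le m$, and the sites outside $I$ within distance $K2^l$ of it are frozen. Then $\rho\le(n/2^l+K+1)r$ and $\Delta=(2K)^{m-l}$.

(b) The network is unpooled, and the sites outside $I$ within distance $LK$ of it are frozen. Then $\rho=r$ and $\Delta=1$.

(c) The network is an RAC and $I$ is an initial interval. Then $\rho=RL$ and $\Delta=N^{L-1}$.
\end{claim}

\emph{Proof.}
(a) After stage $l$, a position depends on a window of at most $1+K(2^l-1)\le K2^l$ sites, and consecutive windows are shifted by $2^l$. At most $n/2^l+K+1$ windows meet $I$. Let $\mu$ list the features at these positions. They depend on no unfrozen site outside $I$, and the other features do not depend on $I$. Each remaining stage has degree at most $2K$.

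(b) Before global pooling, windows have length at most $LK$. Let $\mu$ be the element-wise product of those factors of the global pooling whose windows meet $I$. The output is linear in $\mu$.

(c) Let $\mu$ list the hidden states at the end of $I$. At later times, layer $1$ has degree at most $1$ in $\mu$. By induction, layer $l\ge2$ has degree at most $1+(N-1)N^{l-2}\le N^{l-1}$.
\hfill$\square$

We will use Warren's theorem~\cite{Warren} in the form given by Goldberg and Jerrum~\cite{GJ}. If $p\ge\nu\ge1$ and $\delta\ge1$, then $p$ real polynomials of degree at most $\delta$ in $\nu$ real variables take at most
\begin{equation}\label{eq:warren}
(8e\delta p/\nu)^\nu
\end{equation}
sign patterns in $\{-,0,+\}^p$. Since there are never more than $3^p$ patterns, the weaker bound $(8e\delta p)^\nu$ holds for all $\nu\ge1$.

\section{B. Width Required by Almost Every MERA}

A \emph{formal MERA} is a tensor obtained by contracting the MERA graph with one top vector $\tau$, one linear map $w$ and one linear map $u$, subject to no isometry constraints. Formal MERAs are closed under applying an invertible matrix $G$ to every site, since this amounts to the substitution
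\begin{equation}\label{eq:gauge}
w\to(G\otimes G)wG^{-1},\qquad u\to(G\otimes G)u(G\otimes G)^{-1},\qquad\tau\to G^{\otimes4}\tau .
\end{equation}

We pass from one example to almost all, as in Ref.~\cite{CSS}. The example does not have to be unitary.

\begin{claim}\label{cl:transfer}
Fix a CAC or RAC architecture. If some formal MERA has an open neighborhood that contains no output of the architecture, then the MERAs that it represents have measure zero.
\end{claim}

\emph{Proof.}
The outputs are closed under scaling, so a represented state lies in their Euclidean closure $\mathcal V$. The image of a complex polynomial map is constructible, and hence its Euclidean and Zariski closures agree~\cite{Mumford}. There is therefore a polynomial $P$ that vanishes on $\mathcal V$ and not at the given formal MERA.

Compose $P$ with the MERA contraction. Under each of the three sharing schemes this gives a nonzero polynomial in the tensor entries, with no complex conjugates. Regard $\tau$ and each $w$ as the first columns of square matrices. A polynomial $Q$ that vanishes on all unitary matrices vanishes identically. Indeed, the entire function $Q(e^Y)$ vanishes for anti-Hermitian $Y$, hence for all $Y$, and the matrices $e^Y$ are dense. Applying this to one matrix at a time, our polynomial is a nonzero real-analytic function on a product of unitary groups. This product is connected, so the zero set has Haar measure zero.
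\hfill$\square$

In the rest of this section, sites are numbered from $0$, and a qubit configuration is identified with its set of ones. Put $k=N/16$, and for $1\le i\le k$ let
\[
p_i=4i-2,\qquad p'_i=N/2+4i-2 .
\]
The sites $p_i$ lie in the first quarter of the chain, and the sites $p'_i$ in the third.

\begin{claim}\label{cl:counter}
There is a formal MERA $\A$ with $\chi=2$ such that $\A(\{p'_j\})=0$ and $\A(\{p_i,p'_j\})=\delta_{ij}$ for all $1\le i,j\le k$.
\end{claim}

\emph{Proof.}
Let all entries of $\tau$ be $1$, and let $w\ket g=\ket{g,g}$. Let $\bra{f,f'}u\ket{g,g'}$ be $1$ if $g'=g\oplus(f\vee f')$, and $0$ otherwise. The matrix element of a layer between a fine string $f\in\{0,1\}^{2n}$ and a coarse string $g\in\{0,1\}^n$ is then the indicator of
\[
g_0=f_0,\qquad g_t=g_{t-1}\oplus(f_{2t-1}\vee f_{2t})\quad(1\le t<n),\qquad g_{n-1}=f_{2n-1}.
\]
Suppose that $f$ vanishes at both ends. Say that a one at position $p$ \emph{marks} the coarse site $\lceil p/2\rceil$. If the number of marked sites is odd, $f$ has amplitude $0$. If it is even, $f$ has the amplitude of the running parity $g$ of the marked sites, and $g$ again vanishes at both ends. In particular $\A(\{p'_j\})=0$.

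The configuration $\{p_i,p'_j\}$ marks two sites. Their running parity has ones on $[2i-1,\,N/4+2j-2]$. On the lattice of size $N/4$, these ones mark the interval $[i,\,N/8+j-1]$, which has length $\lambda=N/8+j-i$.

A marked interval of even length $\lambda'$ starting at $p$ has a running parity with ones at $p,p+2,\dots,p+\lambda'-2$. These mark an interval of length $\lambda'/2$ on the next lattice. The amplitude is therefore $1$ if the lengths $\lambda,\lambda/2,\dots,16\lambda/N$, on the lattices of sizes $N/4,N/8,\dots,4$, are all even integers, and it is $0$ otherwise. The condition says that $N/8$ divides $\lambda$. Since $|j-i|<N/16$, it holds exactly when $i=j$.
\hfill$\square$

The next claim turns this identity matrix into a lower bound. Its first inequality is a discrete analogue of Abelson's bound on information transfer by the rank of a matrix of mixed derivatives~\cite{Abelson}. Its second is the usual monomial count, as in Ref.~\cite{WPF}.

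\begin{claim}\label{cl:bounds}
Fix an architecture whose output is polynomial in its weights and ends in a linear readout. Suppose that every output has a $(\rho,\Delta)$-bottleneck at the first quarter of the chain when the second quarter is frozen. If the architecture represents a set of MERAs of positive measure, then
\begin{equation}\label{eq:two}
\rho\ge\frac{N}{64\log(8e\Delta)}\qquad\text{and}\qquad(\rho+1)^\Delta\ge(N/16)^{\lfloor\log\chi\rfloor}.
\end{equation}
\end{claim}

\emph{Proof.}
The proof of Claim~\ref{cl:transfer} applies to any such architecture. Hence every open set that contains a formal MERA contains an output. A formal MERA of smaller bond dimension can be padded with zeros to bond dimension $\chi$.

For the first inequality, apply Eq.~\eqref{eq:gauge} to $\A$ with $\bra0G=\bra0$ and $\bra1G=\bra0+\epsilon\bra1$. This gives the formal MERA
\[
\A_\epsilon(X)=\sum_{X'\subseteq X}\epsilon^{|X'|}\A(X').
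\]
By Claim~\ref{cl:counter}, every $X\subseteq\{p_1,\dots,p_k\}$ satisfies
\[
\A_\epsilon(X\cup\{p'_j\})-\A_\epsilon(X)=\epsilon^2\,\mathbf 1[p_j\in X]+O_N(\epsilon^3).
\]
Fix a sufficiently small $\epsilon>0$. Then for $\phi=\A_\epsilon$, and for all $X$ and $j$, the number
\begin{equation}\label{eq:test}
\operatorname{Re}\big[\phi(X\cup\{p'_j\})-\phi(X)\big]-\epsilon^2/2
\end{equation}
is positive if $p_j\in X$ and negative otherwise. This is an open condition, so some network output $\phi$ satisfies it too.

For that output, Eq.~\eqref{eq:test} defines $k$ polynomials of degree at most $\Delta$ in the $\nu=2\rho$ real coordinates of $\mu(X)$, and they take at least $2^k$ sign patterns. Put $z=k/\nu$. If $z\ge4$, Eq.~\eqref{eq:warren} gives $z\le\log(8e\Delta)+\log z\le\log(8e\Delta)+z/2$, so $z\le2\log(8e\Delta)$. The last inequality also holds if $z<4$. It is the first inequality in Eq.~\eqref{eq:two}.

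For the second, take the site-wise tensor product of $q=\lfloor\log\chi\rfloor$ copies of $\A$. It is a formal MERA of bond dimension $2^q$. With the second quarter frozen to zero, its matrix between the first quarter and the right half contains an identity matrix of size $k^q$. The corresponding minor is thus nonzero for some network output. The rank of that output's matrix is at most the number of monomials of degree at most $\Delta$ in $\rho$ variables, which is at most $(\rho+1)^\Delta$.
\hfill$\square$

\emph{Proof} (of Theorems~\ref{th:generic} and~\ref{th:rac} and Corollary~\ref{cor}).
There are countably many architectures. Outside a single null set, a MERA can therefore be represented only by architectures that obey Eq.~\eqref{eq:two}.

For a pooled network, let $l$ be the largest integer with $K2^l\le N/4$, so that $N/2^l<8K$. Claim~\ref{cl:bottle}(a) gives $\rho\le4Kr$ and $\Delta\le\Delta_K:=(2K)^{\log(8K)}$. The first inequality in Eq.~\eqref{eq:two} yields $r\ge cN$. The second yields $5Kr\ge(N/16)^{q/\Delta_K}$. Since $q\ge\max\{1,\frac12\log\chi\}$, we get $r\ge N^{c\log\chi}$ once $N$ is large in terms of $K$.

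For an unpooled network with $LK\le N/4$, Claim~\ref{cl:bottle}(b) and the second inequality give Theorem~\ref{th:generic}(ii). For an RAC, Claim~\ref{cl:bottle}(c) and the first inequality give $RL\log(8eN^{L-1})\ge N/64$, which implies Theorem~\ref{th:rac}. The corollary follows because the two networks in it have at least $r^2$ and $\max\{LK,r\}$ parameters, respectively.

It remains to prove the upper bound in Theorem~\ref{th:generic}(i). Consider an aligned dyadic block. In each MERA layer, at most two disentanglers cross its boundary, and each multiplies the Schmidt rank by at most $\chi^2$. After at most $m-2$ layers the block has shrunk to one or two sites. Its reduced state thus has a support of dimension at most $\chi^{4m}$. This support lies in the tensor product of the supports of the two halves of the block. The amplitudes of a basis of it are consequently linear combinations of at most $\chi^{8m}$ products of the corresponding amplitudes for the halves. A pooling layer computes these products. The next stride-$1$ layer, or the readout, takes the linear combinations, with a constant channel setting the other $K-1$ factors to $1$. The width is at most $\chi^{8m}+1$.
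\hfill$\square$

\section{C. Fidelity Decay in Convolutional Networks}

We construct $\Psi$ and prove the upper bounds on fidelity in Theorem~\ref{th:fidelity}. Sites are again numbered $1,\dots,N$, and $\mathrm{val}(t)$ is the exponent of $2$ in $t$. The construction combines the geometry of Hanoi networks~\cite{Hanoi}, gate teleportation through valence bonds~\cite{GC,VC}, and Gray-code circuits for Walsh series~\cite{Welch}. The underlying obstruction is the index problem of one-way communication~\cite{KNR}, which also underlies the example of Ref.~\cite{QW}.

\emph{The state.}
A site consists of four qubits $(a,a',q,q')$. The isometry $w$ moves the parent's pair $(a,a')$ to the pair $(q,q')$ of the left child, and the parent's $(q,q')$ to the $(q,q')$ of the right child. It prepares $a'$ of the left child and $a$ of the right child in the Bell state $(\ket{00}+\ket{11})/\sqrt2$, and the two remaining qubits in $\ket+$. The disentangler $u$ acts on $a'$ of its left site and $a$ of its right site by a Hadamard gate and a CNOT that take $\ket{++}$ to the Bell state. Start from one site in $\ket+^{\otimes4}$ and apply $m$ layers, the first two of which define $\tau$. Call the result $\Psi_0$.

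The qubits of $\Psi_0$ are arranged along $m+2$ wires. One wire, the \emph{accumulator}, visits all sites through $(a,a')$. For $0\le i\le m$, wire $i$ visits the sites with $\mathrm{val}(t)=i$ through $(q,q')$. Along a wire, each primed qubit forms a Bell pair with the next unprimed one, and the two end qubits are in $\ket+$. This follows by induction, since a layer turns the accumulator into wire $0$, turns wire $i$ into wire $i+1$, and creates a new accumulator. An interval thus cuts at most $2(m+2)$ Bell pairs.

Let $\omega=e^{2\pi\mathrm i/3}$. For $s=(x,y,z,\zeta)\in\{0,1\}^4$, define a two-qubit unitary by
\begin{equation}\label{eq:gate}
U_s\ket{\alpha,\beta}=(-1)^{z\alpha'+\zeta\beta}\,\omega^{\alpha'}\ket{\alpha',\beta\oplus y},\qquad\alpha'=\alpha\oplus\beta\oplus x .
\end{equation}
It consists of a CNOT, then the Pauli operator $Z^zX^x\otimes X^yZ^\zeta$, then a fixed phase gate. Hence $\operatorname{tr}U_s^\dagger U_{s'}=4\delta_{ss'}$, and
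\[
\bra sV\ket{a,a',q,q'}=\tfrac12\bra{a',q'}U_s\ket{a,q}
\]
defines a unitary $V$ on a site. We set $\Psi=V^{\otimes N}\Psi_0$. By Eq.~\eqref{eq:gauge} with $G=V$, this is a scale-invariant MERA. Contracting the $2N-m-2$ Bell pairs gives
\begin{equation}\label{eq:amp}
\Psi(s)=4^{-N}\sqrt D\,\bra+U_{s_N}\cdots U_{s_1}\ket+,\qquad D=2^{m+2}=4N .
\end{equation}
Here $\C^D$ has one qubit per wire, $\ket+$ is its uniform superposition, and $U_{s_t}$ acts on the accumulator and on wire $\mathrm{val}(t)$.

\emph{Removing the tail.}
All expectations below are over uniform bits. Call the first $N/4$ sites the head and the others the tail, and write $U_{\rm head}$ and $U_{\rm tail}$ for their products of gates. Averaging $U_s^\dagger OU_s$ over $s$ takes the normalized partial trace of $O$ over the two wires involved. The tail visits every wire, so $\E\,U_{\rm tail}^\dagger\ket+\bra+U_{\rm tail}=\mathbf 1/D$.

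Given a network output $\phi$, define the following function of the head:
\[
v=\sqrt D\;\E_{\rm tail}\big[\phi\,U_{\rm tail}^\dagger\ket+\big]\in\C^D .
\]
For every unit vector $\eta$, Cauchy--Schwarz gives $|\langle v|\eta\rangle|^2\le\E_{\rm tail}|\phi|^2$. Together with Eq.~\eqref{eq:amp}, this shows that
\begin{equation}\label{eq:reduce}
\frac{|\langle\phi|\Psi\rangle|^2}{\|\phi\|^2}=\frac{\big|\E\bra vU_{\rm head}\ket+\big|^2}{\E|\phi|^2},\qquad\E\|v\|^2\le\E|\phi|^2 .
\end{equation}

\emph{Segments.}
Let $T=2^j$ and $n=8T$, and let $J\ge4n$ be a power of two with $J\le N/4$. Divide the head into $N/(4J)$ segments of length $J$. In the segment $(t_0,t_0+J]$ we leave two groups of bits free:
\begin{itemize}
\item the \emph{address} $y\in\F_2^j$, formed by the $y$-bits of the sites $t_0+3\cdot2^i$ for $0\le i<j$;
\item the \emph{data} $x\in\F_2^n$, formed by the $x$-bits of the block $I=(t_0+J/2,\;t_0+J/2+n]$.
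\end{itemize}
All other bits of the head are frozen, to arbitrary values. In particular, every site outside $I$ within distance $J/4$ of it is frozen. The product of the gates in the segment has the form
\[
W(x,y)=W_2\,U_I(x)\,W_1(y).
\]
We write a basis state of $\C^D$ as $\ket{h,\beta}$, where $\beta\in\F_2^j$ lists wires $0,\dots,j-1$, and $h$ lists the accumulator and the other wires.

The first claim says that a random address spreads any incoming vector evenly over $\beta$.

\begin{claim}\label{cl:flat}
For a unit vector $\eta\in\C^D$, write
\[
\tilde\eta=T^{-1/2}\sum_yW_1(y)\eta\otimes\ket y=\sum_{h,\beta}\ket{h,\beta}\otimes\eta_{h\beta}.
\]
Then $\|\eta_{h\beta}\|^2=p_h/T$ for some probability vector $(p_h)$.
\end{claim}

\emph{Proof.}
Up to phases, $W_1(y)$ permutes basis states. For $i<j$, wire $i$ is visited $J/2^{i+2}$ times in the first half of the segment, which is an even number. The bit $y_i$ flips this wire just after it is read at its second visit. The flip is then added to the accumulator an even number of times, and it affects no other wire. So the permutation for $y$ is the permutation for $0$ followed by $\beta\mapsto\beta\oplus y$. Hence
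\[
\|\eta_{h\beta}\|^2=T^{-1}\sum_y|\bra{h,\beta\oplus y}W_1(0)\ket\eta|^2,
\]
which does not depend on $\beta$.
\hfill$\square$

The second claim says that random data move such a vector far from any small set fixed in advance.

\begin{claim}\label{cl:spread}
For $\tilde\eta$ as above and any nonempty finite set $\Net$ of unit vectors in $\C^D\otimes\C^T$,
\[
\E_x\max_{\xi\in\Net}\big|\bra\xi U_I(x)\ket{\tilde\eta}\big|^2\le\frac{4\ln(4|\Net|)}T+\frac1{32}.
\]
\end{claim}

\emph{Proof.}
Number the sites of $I$ by $\theta=1,\dots,n$, and put $\bar x_\theta=x_1\oplus\cdots\oplus x_\theta$. These $n$ bits are independent and uniform. On input $\ket{h,\beta}$, the accumulator after site $\theta$ holds
\[
\alpha_\theta=\bar x_\theta\oplus(\ell_\theta\cdot\beta)\oplus\kappa_\theta(h),
\]
where $\kappa_\theta(h)$ depends only on $h$ and the frozen bits. Entry $i$ of $\ell_\theta\in\F_2^j$ is the parity of the number of visits to wire $i$ so far, namely $\lfloor\theta/2^i\rfloor-\lfloor\theta/2^{i+1}\rfloor$. This is the sum modulo $2$ of binary digits $i$ and $i+1$ of $\theta$. The map from the $j+3$ digits of $\theta\bmod n$ to $\ell_\theta$ is linear and onto, so every vector of $\F_2^j$ occurs exactly $8$ times.

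We have $\omega^\alpha=\omega^{-1}\omega^{(-1)^\alpha}$ for $\alpha\in\{0,1\}$. Also, the signs in Eq.~\eqref{eq:gate} factor into a part that depends only on $x$ and a part that does not depend on $x$. Therefore
\[
U_I(x)=\pm X_{\rm acc}^{\bar x_n}\,W_3\,\Lambda(x),\qquad\Lambda(x)\ket{h,\beta}=\omega^{f_h(\beta)}\ket{h,\beta},
\]
where $X_{\rm acc}$ flips the accumulator, $W_3$ is a fixed unitary, and
\[
f_h(\beta)=\sum_{\ell\in\F_2^j}(-1)^{\ell\cdot\beta}g_h(\ell),\qquad g_h(\ell)=\sum_{\theta:\,\ell_\theta=\ell}(-1)^{\bar x_\theta\oplus\kappa_\theta(h)}\pmod3 .
\]
Fix $h$. The $g_h(\ell)$ are independent sums of $8$ uniform signs. By Fourier inversion on $\mathbb Z_3$, each takes any given value with probability at most $(1+2^{-7})/3$. The Walsh--Hadamard matrix squares to $T$ times the identity, so it is invertible modulo $3$. The law of $f_h$ thus has density at most $e^{T/128}$ with respect to the uniform law on $\mathbb Z_3^T$.

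Now fix a unit vector $\xi=\sum_{h,\beta}\ket{h,\beta}\otimes\xi_{h\beta}$, and put $p'_h=\sum_\beta\|\xi_{h\beta}\|^2$. By Claim~\ref{cl:flat},
\[
Y:=\sqrt T\,\bra\xi\Lambda(x)\ket{\tilde\eta}=\sum_h\sqrt{p_hp'_h}\;Y_h,\qquad Y_h=\sum_\beta\lambda_{h\beta}\,\omega^{f_h(\beta)},
\]
with fixed coefficients that satisfy $\sum_\beta|\lambda_{h\beta}|^2\le1$. Identify $\C$ with $\mathbb R^2$. If $f_h$ were uniform, the terms of $Y_h$ would be independent and centered, and Hoeffding's lemma would give $\E\,e^{\gamma\cdot Y_h}\le e^{|\gamma|^2/2}$ for all $\gamma\in\mathbb R^2$. Averaging over a centered Gaussian $\gamma$ with covariance $\frac12\mathbf 1$ would give $\E\,e^{|Y_h|^2/4}\le2$. Under the true law, therefore, $\E\,e^{|Y_h|^2/4}\le2e^{T/128}$.

Since $\sum_h\sqrt{p_hp'_h}\le1$, the variable $Y$ is a convex combination of the $Y_h$ and $0$. By convexity, $\E\,e^{|Y|^2/4}\le2e^{T/128}$. Apply this to the at most $2|\Net|$ vectors $W_3^\dagger\xi$ and $W_3^\dagger X_{\rm acc}\xi$ with $\xi\in\Net$. Bounding the maximum of the exponentials by their sum and using Jensen's inequality, we obtain $\E\max|Y|^2/4\le\ln(4|\Net|)+T/128$.
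\hfill$\square$

We can now bound the contribution of a single segment, uniformly over the incoming vector.

\begin{claim}\label{cl:half}
Let $v(x,y)\in\C^D$. Suppose either that $v$ has a $(\rho,\Delta)$-bottleneck at $x$, and put $B=\rho\log(\Delta N)$, or that $v$ depends on $x$ only through a label with at most $2^B$ values, $B\ge1$. There is an absolute constant $C$ such that $T\ge CB$ implies
\[
\big\|\E_{x,y}\,W(x,y)^\dagger v(x,y)\big\|^2\le\tfrac12\,\E_{x,y}\|v(x,y)\|^2 .
\]
\end{claim}

\emph{Proof.}
Put $\tilde v(x)=T^{-1/2}\sum_yW_2^\dagger v(x,y)\otimes\ket y\in\C^d$, where $d=DT$ and $32\le d\le4N^2$. We first find a set $\Net$ of unit vectors, with $\ln(4|\Net|)=O(B)$, such that every nonzero $\tilde v(x)$ lies within $1/4$ of $\Net$ after normalization. In the second case we take the normalized values themselves.

In the first case, let $\xi_1,\dots,\xi_{2d}$ be the real coordinates of $\tilde v$. Consider the $2d(d+1)$ polynomials
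\[
\xi_i\quad\text{and}\quad\xi_i^2-(t/d)^2\|\tilde v\|^2,\qquad1\le i\le2d,\quad1\le t\le d .
\]
They have degree at most $2\Delta$ in the $2\rho$ real coordinates of $\mu$. Their signs determine each coordinate of $\tilde v/\|\tilde v\|$ to within $1/d$, and hence the vector to within $\sqrt{2/d}\le1/4$. Choose one normalized value for each sign pattern. The bound following Eq.~\eqref{eq:warren} gives $|\Net|\le(32e\Delta d(d+1))^{2\rho}$, as required.

Choose $C$ so that $T\ge32\ln(4|\Net|)$. For any unit vector $\eta$, we have $\E_{x,y}\bra vW\ket\eta=\E_x\bra{\tilde v}U_I\ket{\tilde\eta}$ and $\E_x\|\tilde v\|^2=\E_{x,y}\|v\|^2$. By Cauchy--Schwarz and Claim~\ref{cl:spread},
\begin{align*}
\big|\E_{x,y}\bra vW\ket\eta\big|^2
&\le\E\|v\|^2\;\E_x\Big(\tfrac14+\max_{\xi\in\Net}|\bra\xi U_I\ket{\tilde\eta}|\Big)^2\\
&\le\E\|v\|^2\Big(\frac18+\frac{8\ln(4|\Net|)}T+\frac1{16}\Big)\le\tfrac12\,\E\|v\|^2 .
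\end{align*}
Taking the supremum over $\eta$ proves the claim.
\hfill$\square$

\emph{Proof} (of the upper bounds in Theorem~\ref{th:fidelity}).
For a pooled CAC we use Claim~\ref{cl:bottle}(a) with $2^l=n$. It gives $\rho\le(K+2)r$ and $\Delta\le(2K)^m$, so we may take $B=O(r\log N)$, whatever the value of $n$. For the networks of part (iii), the same features form a label, and $B=(K+2)rb$. For an unpooled CAC, Claim~\ref{cl:bottle}(b) gives $B=r\log N$.

Let $T$ be the least power of two with $T\ge CB$. Let $J$ be the least power of two that is at least $4Kn$ in the pooled cases, and at least $4\max\{n,LK\}$ in the unpooled case. It suffices to show that the fidelity is at most $2^{-k}$, where $k=\lfloor N/(4J)\rfloor$. We may assume that $k\ge1$.

Fix the frozen bits. By the choice of $J$, the output $\phi$ has a bottleneck, or a label, at the data of each of the $k$ segments. The function $v$ in Eq.~\eqref{eq:reduce} inherits this property. Denote the variables and the operator of segment $i$ by $x^i$, $y^i$ and $W^{[i]}$. Define
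\[
v_k=v,\qquad v_{i-1}=\E_{x^i,y^i}\big[W^{[i]\dagger}v_i\big].
\]
Each step takes a linear combination whose coefficients do not depend on the earlier segments, so it preserves their bottlenecks or labels. Claim~\ref{cl:half} therefore applies at every step, for every value of the earlier variables. This gives $\|v_0\|^2\le2^{-k}\E\|v\|^2$. Moreover $\E\bra vU_{\rm head}\ket+=\langle v_0|+\rangle$, where both expectations are conditional on the frozen bits. Averaging over those bits and using Cauchy--Schwarz, we find
\[
\big|\E\bra vU_{\rm head}\ket+\big|^2\le2^{-k}\,\E\|v\|^2 .
\]
Eq.~\eqref{eq:reduce} completes the proof.
\hfill$\square$

\section{D. A Matching Overlapping-Convolutional Network}

\emph{Proof} (of the remaining assertions of Theorem~\ref{th:fidelity}).
Fix $0\le j<m$. Let $\Pi$ project the qubits $(q,q')$ onto $\ket+\ket0$ at each of the $N/2^j$ sites with $\mathrm{val}(t)\ge j$. On the wires concerned, each Bell pair survives with probability $1/4$, each first qubit with probability $1$, and each last qubit with probability $1/2$. The vector $\Phi=V^{\otimes N}\Pi\Psi_0$ thus has fidelity
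\begin{equation}\label{eq:trunc}
\|\Pi\Psi_0\|^2\ge4^{-N/2^j}
\end{equation}
with $\Psi$. Up to a constant, its amplitudes are given by Eq.~\eqref{eq:amp} with wires $j,\dots,m$ removed. At the projected sites, $U_s$ is replaced by its partial matrix element $\bra0U_s\ket+$ on the removed wire. We compute these amplitudes with width $12\cdot2^j+1$.

For $l\le j$, the product $U$ of the gates in an aligned block of $2^l$ sites acts on $l+2$ qubits. These are the accumulator, wires $0,\dots,l-1$, and the wire of the last site, which we call the \emph{spare}. We maintain the form
\begin{equation}\label{eq:form}
\bra\gamma U=f(\gamma)\,\bra{A\gamma\oplus\sigma},
\end{equation}
where the $\F_2$-linear map $A$ depends only on $l$, while $f$ and $\sigma$ depend on the spins of the block. We also maintain that the table $f$, the indicator vector $\delta_\sigma$ and the constant $1$ are fixed linear functions of the block's features. For one site, both statements follow from Eq.~\eqref{eq:gate} and the standard-basis encoding.

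To merge a left block with a right block, identify the left spare with wire $l$, and extend both operators by the identity to the common $l+3$ qubits. This extension is linear in $f$ and in $\delta_\sigma$. The product $U_{\rm R}U_{\rm L}$ has the form~\eqref{eq:form}, with
\[
A=A_{\rm L}A_{\rm R},\qquad f(\gamma)=f_{\rm R}(\gamma)\,(f_{\rm L}*\delta_{\sigma_{\rm R}})(A_{\rm R}\gamma),\qquad\delta_\sigma=\delta_{\sigma_{\rm L}}*\delta_{A_{\rm L}\sigma_{\rm R}} .
\]
Here $*$ is convolution with respect to $\oplus$, which the Walsh--Hadamard transform turns into an element-wise product.

One stage of the network performs this merge. In the stride-$1$ layer, every position treats itself as a left block and computes the transforms of the two convolutions with its right neighbor. It also copies its own table $f$ and the constant $1$. Unused kernel factors are set to $1$ through the constant channel, and the padding vector is chosen so that this channel reads $1$. The pooling layer multiplies the first convolution, taken from the left position, by the table copied at the right position. It passes on the second convolution and the constant. Inverse transforms and reindexings are absorbed in the weights, which are the same at all positions. At most $j+2$ qubits are involved, so $3\cdot2^{j+2}+1$ channels suffice.

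After stage $j$, replace each block operator by $\bra0U\ket+$ on its spare. In Eq.~\eqref{eq:form} this sets the spare coordinate of $\gamma$ to $0$, deletes the spare coordinate of $A\gamma\oplus\sigma$, and multiplies by $2^{-1/2}$. It preserves the form~\eqref{eq:form}, and it is linear in $f$ and in $\delta_\sigma$. The remaining stages merge operators on the same $j+1$ qubits, with no extension. The readout $\sum_\gamma f(\gamma)$ is proportional to $\bra+U\ket+$, and hence to $\Phi(s)$.

For $13\le r\le12N$, take the largest $j$ with $12\cdot2^j+1\le r$. Then $j<m$ and $2^j\ge r/24$, so Eq.~\eqref{eq:trunc} gives $F(r)\ge2^{-48N/r}$. Finally, the same construction with $j=m$ and no projection computes $\Psi$ exactly, with width $12N+1$.
\hfill$\square$

\end{document}
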